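# Exact Correlation Adaptive Subspace Segmentation of Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-expressive methods for subspace segmentation regress each data point on the others and use the coefficients as affinities. Their goal is an *ideal* coefficient matrix, in which an off-diagonal entry is nonzero exactly when the two points come from the same subspace. This requires sparsity between clusters and grouping within clusters. For noisy data or dependent subspaces, the two requirements are usually treated as a tradeoff. Lu, Feng, Lin and Yan proposed to meet both with a regularizer that adapts to the correlation of the data. They proved block sparsity for clean data from independent subspaces.

In this work, we show that correlation adaptivity can remove the tradeoff. We introduce a norm, the tolerant trace Lasso, whose minimizers form an exactly ideal matrix on noisy Gaussian data with high probability. The subspaces may intersect, their affinity may be any constant below one, and the noise-to-signal ratio may be any constant. For a fixed number of subspaces of dimension $r$, it suffices to have ambient dimension a constant multiple of $r$ and $r\,\mathrm{polylog}(r)$ points per subspace. We also show that adaptivity is necessary in this formulation. Every symmetric convex regularizer that ignores the data makes false connections once the affinity exceeds $1/\sqrt2$, at any subexponential sample size.

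## 1. Introduction

This paper concerns subspace segmentation, the task of partitioning data that lie near a union of linear subspaces. Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, and let $X_{-i}$ be $X$ without its $i$-th column. A self-expressive method chooses a regularizer $f$ and a residual level $\delta$, and solves
$$\min_w f(w)\quad\text{s.t.}\quad \|x_i-X_{-i}w\|\le\delta \tag{1}$$
for each $i$. The solutions form a matrix $W$ with zero diagonal, which is passed to spectral clustering. The best possible outcome is the following.

**Definition 1 (Ideal matrix).** A solution of (1) is *block sparse* if it vanishes outside the cluster of $x_i$. The matrix $W$ is *ideal* if, for all $j\ne i$, we have $W_{ji}\neq0$ exactly when $x_i$ and $x_j$ are in the same cluster.

We ask whether a convex regularizer can produce an ideal matrix when the data are noisy and the subspaces are dependent.

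### 1.1 Summary of notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|w\|_0$ counts the nonzero entries of $w$. We put $\hat x=x/\|x\|$, and $\hat X$ has columns $\hat x_j$. The submatrix with columns in $J$ is $X_J$. The projectors onto a subspace $R$ and its orthogonal complement are $P_R$ and $P_R^\perp$.

Let $\Delta=\{S\succeq0:\operatorname{tr}S=1\}$ and $t_+=\max(t,0)$. For a standard normal $g$, let $\mu_q=\mathbb E|g|^q$. For $q\ge2$ we have $\mu_{q+2}=(q+1)\mu_q$ and $\mu_q\ge\max\{1,(q/e)^{q/2}\}$.

### 1.2 Related work

Sparse Subspace Clustering (SSC) [3] uses the $\ell^1$-norm. It is known to be block sparse for intersecting subspaces and noisy data when the affinity is $O(1/\sqrt{\log n})$ [17, 18, 21]. Block sparsity does not make the clusters connected [13], and [22] adds a merging step for this reason. Low-Rank Representation (LRR) [8] and Least Squares Regression (LSR) [11] give dense blocks, but their block diagonal guarantees require independent subspaces.

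Several methods combine these behaviors by mixing the $\ell^1$-norm with the nuclear norm [23] or the $\ell^2$-norm [24], or by using an ordered weighted $\ell^1$-norm [15]. Their analyses describe a tradeoff between false and true connections. For example, [15] recovers a whole cluster by one regression for clean orthogonal subspaces, using a number of points exponential in the dimension.

The closest work is Correlation Adaptive Subspace Segmentation (CASS) [10]. It uses the trace Lasso $\|\hat X\operatorname{Diag}(w)\|_*$ of Grave, Obozinski and Bach [4]. CASS is block sparse for clean independent subspaces, and it gives nearly equal coefficients to nearly equal points. The evidence in [10] for block structure under noise is experimental. In [4], guarantees of adaptivity to unknown groups are left as future work.

Exact labels can also be obtained by other means. Thresholding [6] and greedy search [16] do so at affinity $O(1/\sqrt{\log n})$, and $K$-subspaces [20] does so for clean data at constant affinity at most $1/2$. Our subject is the representation itself. To our knowledge, no convex self-expressive model was known to give an ideal matrix for noisy data from intersecting subspaces.

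We use several known ideas. Norms defined by optimizing the weights of an $\ell^p$-norm appear in [12, 14]. Solving on the true support and extending a dual certificate is the method of [19]. Rotation invariance of the dual vector is used as in [17, 18]. The truncation in Lemma 3 follows the small-ball method [7], and uniform bounds over data-dependent subsets are studied in [9].

### 1.3 Contributions

- We introduce the tolerant trace Lasso, a correlation adaptive norm that selects all points lying near a subspace.
- We prove that it gives an ideal matrix at any constant affinity below one and any constant noise level (Theorem 1). The blocks have a spectral gap, and one regression per cluster recovers the segmentation (Corollary 1).
- We prove that no data independent symmetric convex regularizer does this at any positive affinity. Above affinity $1/\sqrt2$, none is even block sparse (Theorem 2). The original trace Lasso also fails on noisy data when the clusters have more than $d$ points (Theorem 3).

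## 2. Subspace Segmentation by Tolerant Trace Lasso

Fix a tolerance $\tau\in(0,1)$ and exponents $q\ge2$ and $p=q/(q-1)$. For $x\ne0$ and $S\in\Delta$, let
$$Z(x)=\{z:\langle z,\hat x\rangle=1,\ \|z\|\le1/\tau\},\qquad \eta(x,S)=\min_{z\in Z(x)}z^TSz.$$
The *tolerant trace Lasso* is
$$\Omega(w)=\min_{S\in\Delta}\Big(\sum_j\frac{|w_j|^p}{\eta(x_j,S)^{p-1}}\Big)^{1/p}, \tag{2}$$
where $0/0=0$ and $t/0=\infty$ for $t>0$.

If we set $\tau=0$, then $\eta(x,S)=1/(\hat x^TS^{-1}\hat x)$ for $S\succ0$. With $q=2$, formula (2) then becomes the variational formula for the trace Lasso [4]. The two new parameters have separate roles. The weight $\eta(x,S)$ is positive exactly when $\hat x$ is at distance less than $\tau$ from the range of $S$, which accommodates noise. The exponent $q$ amplifies the difference between correlations within and between clusters.

**Lemma 1.** *The function $\Omega$ is a norm. Its dual norm satisfies*
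$$\Omega^*(u)^q=\max_{S\in\Delta}\sum_j|u_j|^q\eta(x_j,S)=\min_{z_j\in Z(x_j)}\Big\|\sum_j|u_j|^qz_jz_j^T\Big\|. \tag{3}$$
*We always have $\eta(x,S)\le\hat x^TS\hat x$. If $R$ is spanned by the eigenvectors of $S$ with eigenvalues at least $\lambda>0$, and $t=\operatorname{dist}(\hat x,R)$, then*
$$\lambda(1-t/\tau)_+^2\le\eta(x,S)\le\frac{(\tau^2-t^2)_+^2}{\tau^4(1-\tau^2)^2}\,\hat x^TS\hat x+\frac{\lambda}{\tau^2}. \tag{4}$$

*Proof.* Taking $z=\hat x$ gives $\eta\le\hat x^TS\hat x\le1$. Also $\eta(x,I/d)=1/d$. Thus $\|w\|_p\le\Omega(w)<\infty$.

The function $\eta(x,\cdot)$ is continuous and concave. The function $|a|^p/h^{p-1}$ is jointly convex, lower semicontinuous and nonincreasing in $h$. Hence the sum in (2) is jointly convex in $(w,S)$, and the minimum is attained. So $\Omega$ has a convex unit ball. It is absolutely homogeneous, and therefore a norm.

The unit ball is a union of weighted $\ell^p$-balls, which gives the first equality in (3). The second is the minimax theorem.

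Every $z\in Z(x)$ satisfies $1\le\|P_Rz\|+t/\tau$ and $z^TSz\ge\lambda\|P_Rz\|^2$. This proves the lower bound in (4). For the upper bound when $t\ge\tau$, take $z=P_R^\perp\hat x/t^2$. When $t<\tau$, take
$$z=aP_R\hat x+\tau^{-2}P_R^\perp\hat x,\qquad a=\frac{\tau^2-t^2}{\tau^2(1-t^2)}\in(0,1].$$
Then $\langle z,\hat x\rangle=1$ and $\|z\|^2\le1-t^2/\tau^2+t^2/\tau^4\le\tau^{-2}$. Since $S$ commutes with $P_R$, we get $z^TSz\le a^2\hat x^TS\hat x+\lambda/\tau^2$. ∎

Like the trace Lasso, $\Omega$ adapts to the correlation of the data. It equals the $\ell^1$-norm for orthogonal data and the $\ell^p$-norm for identical data. We call problem (1) with $f=\Omega$ *Tolerant CASS* (TCASS).

### 2.1 TCASS with noisy data

Fix constants $\alpha,\sigma\in[0,1)$ and $\kappa\ge1$. There are $k\ge2$ subspaces $\mathcal S_l$, with projectors $P_l$ and dimensions $r_l\in[r,\kappa r]$. Cluster $l$ has $n_l\in[m,\kappa m]$ points, which form the matrix $X_l$. All points are independent, and those in cluster $l$ have law $N(0,\Sigma_l)$, where
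$$\Sigma_l=(1-\sigma^2)\Lambda_l+\sigma^2I/d.$$
Here $\Lambda_l\in\Delta$ has range in $\mathcal S_l$, and $\|\Lambda_l\|\le1/r$. The noise-to-signal ratio $\sigma^2/(1-\sigma^2)$ can be any constant. We assume that
$$\operatorname{tr}(P_l\Lambda_h)\le\alpha^2,\qquad \operatorname{tr}(\Lambda_l\Lambda_h)\le\alpha^2\operatorname{tr}(\Lambda_l^2)\qquad(h\ne l). \tag{5}$$

The data are *isotropic* if $\Lambda_l=P_l/r_l$ for all $l$. This is the Gaussian form of the semi-random model [17, 18]. In that case, (5) says only that the usual affinity $\|P_lP_h\|_F/\sqrt{\min(r_l,r_h)}$ is at most $\alpha$.

**Theorem 1.** *There is $\delta_0=\delta_0(\alpha,\sigma,\kappa)<1$, which can be taken equal to $\sigma$ for isotropic data, with the following property. Fix $\delta\in(\delta_0,1)$ and $\tau>0$ with*
$$\sigma^2<\tau^2<1-(1-\sigma^2)\alpha^2. \tag{6}$$
*There is $C_0=C_0(\alpha,\sigma,\kappa,\tau,\delta)$ such that, if*
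$$d\ge C_0r,\qquad q\ge C_0\log k,\qquad \min\{r,\ m/r\}\ge(\log n)^{10q},$$
*then the following holds with probability at least $1-C_0/n$. For every $i$, the TCASS problem is feasible, and every minimizer $w$ satisfies:*

*(a) $w_j=0$ for every point $x_j$ outside the cluster $l$ of $x_i$;*

*(b) $w_j\ne0$ for every other point $x_j$ of cluster $l$;*

*(c) at least $3n_l/4$ coefficients satisfy $|w_j|\ge(\log n)^{-5q}\|w\|_1/n_l$.*

*In particular, $W$ is ideal.*

The interval (6) is never empty. It places $\tau$ between the distance of a point to its own subspace and its distance to the other subspaces.

The condition $\alpha<1$ cannot be removed, since two subspaces may coincide when $\alpha=1$. For fixed $k$, the sample size is optimal up to logarithmic factors, because the span of $o(r)$ other points is not within distance $\delta$ of $x_i$. The constant $C_0$ does not depend on $k$, so $\sum_lr_l$ may be much larger than $d$.

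We first study the problem within one cluster. We then extend its dual solution to the other clusters, which proves (a). Finally, we show that the optimal $S$ gives positive weight to a new point of the same cluster, which leads to (b) and (c).

### 2.2 The problem within one cluster

Fix $y=x_i$, say in cluster 1, and put
$$L=\log n,\quad \rho=m/r,\quad \beta=L^{-q},\quad \varepsilon=\sqrt{L/r},\quad s_h(\nu)=\|\Sigma_h^{1/2}\nu\|.$$
Thus $r,\rho\ge\beta^{-10}$ and $\varepsilon\le\beta^4$. Positive constants $c,C$ depend only on $\alpha,\sigma,\kappa,\tau,\delta$. In particular, they do not depend on $q$ or $k$. By increasing $C_0$, we may assume that $n$ and $d/r$ are large.

We write "w.h.p." when we use concentration estimates. Each estimate is applied with failure probability at most $n^{-10}$. At most $Cn^3$ are needed over all choices of $y$, so we may assume that they all hold.

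We use two standard facts about independent centered Gaussian vectors whose covariances have trace at most $1$ and norm at most $1/r$.

**(G1)** A $1$-Lipschitz function of these vectors deviates from its mean by more than $t/\sqrt r$ with probability at most $2e^{-t^2/2}$ [1]. In particular, for a fixed matrix $M$, w.h.p. $\|Mx\|$ is within $C\varepsilon\|M\|$ of $(\mathbb E\|Mx\|^2)^{1/2}$. The last statement also holds for a uniform unit vector in a subspace of dimension at least $r$.

**(G2)** If the columns of $Y$ are such vectors with a common covariance, and $D$ is fixed, then
$$\|YD\|\le\|D\|+(\|D\|_F+t\|D\|)/\sqrt r$$
with probability at least $1-e^{-t^2/2}$. This is the Chevet–Gordon inequality [5, Proposition 10.1] combined with Gaussian concentration.

By (G1), w.h.p. all points have norm $1\pm C\varepsilon$, and distinct points have inner product at most $C\varepsilon$ in absolute value. Each point is also within $\sigma+C\varepsilon$ of its own subspace.

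Let $\mathcal K=\{\nu:\langle\nu,y\rangle\ge\delta\|\nu\|\}$. Call a function of $X_1$ *equivariant* if applying an orthogonal map to $X_1$ applies the same map to its value.

**Lemma 2.** *Let $\theta=(1+\alpha)/2$. There is a constant $c_1>0$ such that:*

*(a) W.h.p., every $\nu\in\mathcal K$ satisfies $s_1(\nu)\ge c_1\|\nu\|/\sqrt r$.*

*(b) If $\nu$ is an equivariant function of $X_1$, then w.h.p. $\nu\in\mathcal K$ implies $s_h(\nu)\le\theta s_1(\nu)$ for all $h\ne1$.*

*Proof.* We may take $\|\nu\|=1$. First suppose the data are isotropic. For $\nu\in\mathcal K$ we have $\delta\le\|P_1\nu\|\|y\|+\sigma+C\varepsilon$, so $\|P_1\nu\|\ge(\delta-\sigma)/2$. Part (a) follows from
$$s_1(\nu)\ge\|P_1\nu\|\sqrt{(1-\sigma^2)/r_1}.$$
The law of $X_1$ is invariant under orthogonal maps that preserve $\mathcal S_1$. So for equivariant $\nu$, the directions of $P_1\nu$ and $P_1^\perp\nu$ are uniform whenever these vectors are nonzero. Applying (G1) to both directions gives, w.h.p.,
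$$\Big|s_h(\nu)-\|P_1\nu\|\sqrt{(1-\sigma^2)\operatorname{tr}(P_1\Lambda_h)/r_1}\Big|\le\frac{C(\varepsilon+\sqrt{r/d})}{\sqrt r}. \tag{7}$$
Hence $s_h(\nu)/s_1(\nu)\le\alpha+C(\varepsilon+\sqrt{r/d})\le\theta$.

For general data, $\nu\in\mathcal K$ implies $\|\nu-y\|^2\le3(1-\delta)$. Let $a_h=(1-\sigma^2)\sqrt{r\operatorname{tr}(\Lambda_1\Lambda_h)}$. Applying (G1) to $y$ gives, for all $h$ including $h=1$,
$$|\sqrt r\,s_h(\nu)-a_h|\le\sqrt{3(1-\delta)}+\sqrt{r/d}+C\varepsilon.$$
We have $a_1\ge(1-\sigma^2)/\sqrt\kappa$, and $a_h\le\alpha a_1$ for $h\ne1$. Both parts follow when $\delta_0$ is close enough to one. ∎

The next estimates are uniform, so they can be applied to vectors and subspaces that depend on the data. Put $b=\lceil r\beta^{-7}\rceil$ and $t_R^2=\operatorname{tr}(P_R^\perp\Sigma_1)$.

**Lemma 3.** *W.h.p., the points of cluster 1 have the following properties.*

*(a) For every $\nu$ with $s_1(\nu)\ge c_1\|\nu\|/\sqrt r$,*
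$$\sum_j|\langle\nu,x_j\rangle|^q\ge\tfrac14m\mu_qs_1(\nu)^q,$$
*even if any two points are omitted. Moreover, $|\langle\nu,x_j\rangle|\ge s_1(\nu)/200$ for at least $0.9n_1$ points.*

*(b) $\|\hat X_1\|^2\le C\rho$, and $\|\hat X_J\|^2\le C\beta^{-8}$ for every set $J$ of at most $2b$ points.*

*(c) For every subspace $R$ of dimension at most $r\beta^{-2}$, all but at most $2b$ points satisfy $|\operatorname{dist}(\hat x_j,R)^2-t_R^2|\le\beta/2$.*

*Proof.* (a) Normalize $s_1(\nu)=1$, so that $\|\nu\|\le\sqrt r/c_1$. Let $\phi:\mathbb R\to[0,B]$ be $B$-Lipschitz with $\phi(0)=0$. Symmetrization, contraction and the bounded differences inequality [1] give, w.h.p.,
$$\sup_\nu\Big|\frac1{n_1}\sum_j\phi(\langle\nu,x_j\rangle)-\mathbb E\phi(g)\Big|\le CB\,\frac{\sqrt r+\sqrt L}{\sqrt{n_1}}\le\frac{CB}{\sqrt\rho}.$$
First take $\phi(t)=\min(|t|,T)^q$ with $T^2=2(q+1)$. Then $\mathbb E\phi(g)\ge\mu_q-\mu_{q+2}/T^2=\mu_q/2$, and we may take $B=qT^q\le C^q\mu_q$. Since $\rho\ge L^{10q}$, the error and the contribution of two points to the average total at most $\mu_q/4$. This proves the first claim.

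Next take $\phi(t)=\min(1,20|t|)$. Its Gaussian mean is at least $0.96$, so its empirical mean is at least $0.95$. Since $\phi(t)<0.1$ for $|t|<1/200$, the second claim follows.

(b) Apply (G2) with $D=I$. For the second bound, take $t=C\sqrt{bL}$ and a union bound over the at most $n^{2b}$ sets of size $2b$. Then use $bL/r\le\beta^{-8}$.

(c) For a fixed set $J$ of size $b$, let
$$F_J=\sup_{\dim R\le r\beta^{-2}}\Big|\|P_RX_J\|_F-\sqrt{b(1-t_R^2)}\Big|.$$
This function is $1$-Lipschitz. The inequality $|\sqrt s-\sqrt t|^2\le|s-t|$ gives
$$F_J^2\le\sqrt r\,\beta^{-1}\|X_JX_J^T-b\Sigma_1\|_F.$$
The squared Frobenius norm on the right has mean at most $b\,\mathbb E\|x\|^4\le3b$. Hence $\mathbb EF_J\le(3br\beta^{-2})^{1/4}$. By (G1) and a union bound, w.h.p. every $J$ of size $b$ satisfies
$$F_J/\sqrt b\le(3\beta^5)^{1/4}+C\varepsilon\le\beta/8.$$
So for each $R$, fewer than $b$ of the numbers $\|P_Rx_j\|$ exceed $\sqrt{1-t_R^2}+\beta/8$, and fewer than $b$ are below $\sqrt{1-t_R^2}-\beta/8$. Replacing $x_j$ by $\hat x_j$ changes them by at most $C\varepsilon\le\beta/8$. Squaring proves (c). ∎

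A *restricted problem* is the TCASS problem for $y$ whose dictionary $X_{\rm in}$ consists of the other points of cluster 1, possibly with one further point omitted. An *optimal pair* $(w,S)$ consists of a minimizer $w$ and a matrix $S$ attaining the minimum in (2). Deleting a point with zero coefficient does not change $\Omega$.

**Lemma 4.** *On the events above, each restricted problem is strictly feasible, and all its minimizers have the same residual $e=y-X_{\rm in}w$. Put $\nu=e/\Omega^*(X_{\rm in}^Te)$ and $u_j=\langle\nu,x_j\rangle$. Then $\nu\in\mathcal K$, and every optimal pair satisfies*
$$\Omega(w)=\langle\nu,y\rangle-\delta\|\nu\|,\qquad |w_j|=\Omega(w)\,\eta(x_j,S)\,|u_j|^{q-1}, \tag{8}$$
$$\sum_j|u_j|^q\le Cr,\qquad s_1(\nu)^q\le\frac{C}{\rho\mu_q},\qquad \Omega(w)\le C\sqrt r\,s_1(\nu), \tag{9}$$
$$c\sqrt{r/L}\le\|w\|_1\le\Omega(w)\Big(\sum_j\eta(x_j,S)\Big)^{1/q}. \tag{10}$$
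*Here $j$ ranges over the dictionary.*

*Proof.* If $y$ were at distance at least $\delta$ from the span of $X_{\rm in}$, some unit vector in $\mathcal K$ would be orthogonal to that span. This contradicts Lemmas 2(a) and 3(a).

Since $\|y\|>\delta$, every minimizer is nonzero. Its residual has norm exactly $\delta$, because otherwise we could shrink $w$. Strict convexity of the Euclidean ball then makes the residual unique.

The optimality conditions give $X_{\rm in}^T\nu\in\partial\Omega(w)$ for a nonnegative multiple $\nu$ of $e$. Hence $\Omega^*(u)=1$, which identifies this multiple, and $\Omega(w)=\langle u,w\rangle=\langle\nu,y\rangle-\delta\|\nu\|$. In particular, $\nu\in\mathcal K$. By Hölder's inequality and (3),
$$\Omega(w)=\langle u,w\rangle\le\Big(\sum_j|u_j|^q\eta(x_j,S)\Big)^{1/q}\Omega(w)\le\Omega(w).$$
The equality case gives the second formula in (8). When $\eta(x_j,S)=0$, both sides of that formula vanish.

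By (4), $\eta(x_j,P_1/r_1)\ge c/r$ for every point of cluster 1. Using $P_1/r_1$ in (3) gives the first bound in (9). Lemma 3(a) gives the second. The third follows from $\Omega(w)\le\|\nu\|\|y\|$ and Lemma 2(a).

Finally,
$$c\le\|y\|(\|y\|-\delta)\le\langle y,X_{\rm in}w\rangle\le C\varepsilon\|w\|_1.$$
This is the lower bound in (10). The upper bound is Hölder's inequality. ∎

### 2.3 The block sparse property

*Proof of Theorem 1(a).* Consider the restricted problem with only $y$ omitted. By (3), there are $z_j\in Z(x_j)$ such that
$$A=\sum_{j\ {\rm inside}}|u_j|^qz_jz_j^T\preceq I.$$
The admissible families $(z_j)$ form a compact convex set, and we choose the one of least norm. Then $\nu$ and the $z_j$ are equivariant functions of $X_1$. We set them to zero if strict feasibility or $\|y\|>\delta$ fails.

Let $V$ be spanned by $\mathcal S_1$ and the eigenvectors of $A$ with eigenvalues above $1/2$. By (9), $\operatorname{tr}A\le Cr/\tau^2$. Therefore
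$$\dim V\le Cr,\qquad A\preceq I-\tfrac12P_V^\perp. \tag{11}$$

*Step 1: outside points are far from $V$.* The law of $X_1$ is invariant under rotations of $\mathcal S_1^\perp$. Given its dimension, $V\cap\mathcal S_1^\perp$ is therefore a uniformly distributed subspace of $\mathcal S_1^\perp$. It is independent of the other clusters. By (5), (11) and (G1), w.h.p. every outside point satisfies
$$\|P_V\hat x_j\|^2\le(1-\sigma^2)\alpha^2+Cr/d+C\varepsilon<1-\tau^2.$$
The last inequality uses (6) and $d\ge C_0r$. So for each outside point we may take
$$z_j=P_V^\perp\hat x_j/\|P_V^\perp\hat x_j\|^2\in Z(x_j).$$
We also put $u_j=\langle\nu,x_j\rangle$ for these points.

*Step 2: outside points contribute little.* Condition on $X_1$, and fix $h\ne1$ with $s_h=s_h(\nu)>0$. Clusters with $s_h=0$ contribute nothing. For points of cluster $h$, the variables $g_j=u_j/s_h$ are independent standard normals. Write
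$$x_j=g_ja+x_j',\qquad a=\Sigma_h\nu/s_h.$$
Then $\|a\|^2\le1/r$, and $x_j'$ is independent of $g_j$ with covariance at most $\Sigma_h$. Apply (G2) to the $x_j'$ with $D=\operatorname{Diag}(|g_j|^{q/2})$. W.h.p.,
$$\Big\|\sum_j|g_j|^qx_jx_j^T\Big\|\le C\max_j|g_j|^q+\frac Cr\sum_j\big(|g_j|^q+|g_j|^{q+2}\big)\le Cq\mu_q\rho.$$
For the last step, w.h.p. all $|g_j|\le L$, and $L^q\le\rho$. Hoeffding's inequality, applied with $|g_j|$ truncated at $L$, bounds the sum by $n_h(\mu_q+\mu_{q+2}+1)$. Its failure probability is at most $\exp(-n_h/(2L^{4q}))$.

Lemma 2(b) and (9) give $s_h^q\le C\theta^q/(\rho\mu_q)$. Summing over $h$, we obtain
$$\Big\|\sum_{j\ {\rm outside}}|u_j|^qz_jz_j^T\Big\|\le Ckq\theta^q<\frac12, \tag{12}$$
because $q\ge C_0\log k$.

*Step 3: the certificate.* The matrix in (12) has range in $V^\perp$. The strict bound $1/2$ remains valid if each outside $|u_j|$ is increased by some $\gamma>0$.

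Let $w'$ be feasible for the full problem. Put $v_j=u_j$ inside and $v_j=u_j+\gamma\operatorname{sign}(w_j')$ outside. By (3), (11) and (12), $\Omega^*(v)\le1$. Hence
$$\Omega(w')\ge\langle\nu,X_{-i}w'\rangle+\gamma\|w'_{\rm out}\|_1\ge\langle\nu,y\rangle-\delta\|\nu\|+\gamma\|w'_{\rm out}\|_1.$$
By (8), $\langle\nu,y\rangle-\delta\|\nu\|$ is the optimal value of the restricted problem. So the minimizers of the full problem are exactly the restricted minimizers extended by zeros. ∎

### 2.4 The grouping effect

By (8), a coefficient is nonzero when both $\eta(x_j,S)$ and $u_j$ are nonzero. The main task is to show that the optimal $S$ covers the whole cluster.

**Lemma 5.** *On the events above, let $(w,S)$ be an optimal pair of a restricted problem. Let $R$ be spanned by the eigenvectors of $S$ with eigenvalues at least $\beta^2/r$. Then $\dim R\le r\beta^{-2}$ and $t_R^2\le\tau^2-\beta$. Consequently,*
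$$\operatorname{dist}(\hat x,R)^2\le t_R^2+\beta/2\quad\Longrightarrow\quad\eta(x,S)\ge\frac{\beta^4}{16r}. \tag{13}$$

*Proof.* The dimension bound follows from $\operatorname{tr}S=1$. By (9) and (10),
$$\sum_j\eta(x_j,S)\ge\Big(\frac{c}{\sqrt L\,s_1(\nu)}\Big)^q\ge\beta\rho. \tag{14}$$

Suppose $t_R^2>\tau^2-\beta$. By Lemma 3(c), all points outside a set $J$ of size at most $2b$ satisfy $\tau^2-\operatorname{dist}(\hat x_j,R)^2\le3\beta/2$. Apply (4) to these points, and use $\eta(x_j,S)\le\hat x_j^TS\hat x_j$ on $J$. Lemma 3(b) and $\rho\ge\beta^{-10}$ give
$$\sum_j\eta(x_j,S)\le\|\hat X_J\|^2+C\beta^2\|\hat X_1\|^2+\frac{n_1\beta^2}{r\tau^2}\le C\beta^2\rho.$$
This contradicts (14).

Under the hypothesis of (13), the distance $t=\operatorname{dist}(\hat x,R)$ satisfies $t^2\le\tau^2-\beta/2$. Thus $1-t/\tau\ge\beta/4$, and (4) completes the proof. ∎

*Proof of Theorem 1(b).* Fix another point $x_j$ of cluster 1, and consider the restricted problem with $x_j$ omitted. Let $(w',S')$ be its optimal pair of least norm. Let $e'$ be its residual, and let $R'$ be the subspace in Lemma 5. All of these are independent of $x_j$.

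By (G1), w.h.p. $\operatorname{dist}(\hat x_j,R')^2\le t_{R'}^2+C\varepsilon$. So $\eta(x_j,S')>0$ by (13). Lemma 2(a) gives $s_1(e')>0$, so $\langle e',x_j\rangle\ne0$ almost surely.

Now restore $x_j$, and suppose some minimizer has $w_j=0$. Then the two restricted problems have the same optimal value. Thus $(w',S')$, extended by $w_j'=0$, is an optimal pair of the larger problem, with residual $e'$. Applied to this pair, (8) gives $w_j'\ne0$. This is a contradiction. ∎

*Proof of Theorem 1(c).* Let $(w,S)$ be an optimal pair. By Lemmas 3 and 5, at least $0.9n_1-2b-1\ge3n_1/4$ dictionary points satisfy both
$$|u_j|\ge s_1(\nu)/200\quad\text{and}\quad\eta(x_j,S)\ge\beta^4/(16r).$$
We have $\sum_j\eta(x_j,S)\le\|\hat X_1\|^2\le C\rho$. So (9) and (10) give
$$\Omega(w)\ge c\rho^{-1/q}\|w\|_1,\qquad s_1(\nu)\ge c\rho^{-1/q}/\sqrt L.$$
For these points, (8) yields
$$|w_j|\ge c\beta^4\big(c/\sqrt L\big)^{q-1}\frac{\|w\|_1}{r\rho}\ge\frac{\beta^5\|w\|_1}{n_1}.\qquad∎$$

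### 2.5 Optimization

TCASS is a conic program of polynomial size. The inequality $h\le\eta(x,S)$ says that $z^TSz\ge h\langle z,\hat x\rangle^2$ whenever $\langle z,\hat x\rangle^2\ge\tau^2\|z\|^2$. The latter inequality is strict at $z=\hat x$. By the S-lemma, TCASS is therefore equivalent to
$$\begin{aligned}\min_{w,\ S\in\Delta,\ h\ge0,\ \xi\ge0}\quad&\sum_j|w_j|^p/h_j^{p-1}\\ \text{s.t.}\quad&\|x_i-X_{-i}w\|\le\delta,\\&S+\xi_j\tau^2I\succeq(h_j+\xi_j)\hat x_j\hat x_j^T\quad(j\ne i).\end{aligned}$$
This formulation uses only power, second-order and semidefinite cones. It does not need the subspace dimensions.

### 2.6 The segmentation algorithm

> **Algorithm 1: Segmentation by TCASS**
>
> **Input:** data matrix $X$, parameters $q,\tau,\delta$.
>
> 1. Choose an unlabeled point $x_i$ and solve TCASS with dictionary $X_{-i}$.
> 2. Give a new label to $x_i$ and to all points in the support of the solution.
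> 3. Repeat until every point is labeled.

One can also solve all $n$ problems and apply spectral clustering as in [10]. For this, scale each column of $W$ to unit $\ell^1$-norm and use the affinity matrix $\bar W=(|W|+|W|^T)/2$.

**Corollary 1.** *On the event of Theorem 1, Algorithm 1 returns the true segmentation after exactly $k$ regressions. The normalized Laplacian of $\bar W$ has exactly $k$ zero eigenvalues, and all its other eigenvalues are at least $(\log n)^{-10q}/162$.*

*Proof.* The claim about the algorithm and the number of zero eigenvalues follow from parts (a) and (b).

Put $\gamma=(\log n)^{-5q}$, and let $T$ be a nonempty subset of cluster $l$ with $|T|\le n_l/2$. By part (c), each column indexed by $T$ has mass at least $\gamma/4$ outside $T$. Hence $\operatorname{cut}(T)\ge\gamma|T|/8$. Also $\operatorname{vol}(T)\le|T|+\operatorname{cut}(T)$. So each block has conductance $\Phi\ge\gamma/9$. Cheeger's inequality $\lambda_2\ge\Phi^2/2$ [2] completes the proof. ∎

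## 3. Comparison with Other Regularizers

### 3.1 Data independent regularizers

Call $f:\mathbb R^{n-1}\to\mathbb R$ a *symmetric regularizer* if it is convex, is invariant under permutations and sign changes of the coordinates, and satisfies $f(w)>f(0)$ for $w\ne0$. It may depend on all the model parameters, but not on the sampled points. This class includes the regularizers of SSC and LSR, the elastic net, all $\ell^p$-norms and all ordered weighted $\ell^1$-norms.

**Theorem 2.** *Fix $0<\alpha<1$ and $0\le\sigma<\delta<1$. Consider isotropic data from two $r$-dimensional subspaces with affinity exactly $\alpha$, with $m\ge r$ points in each. Suppose $d\ge C_0r$ for a sufficiently large $C_0=C_0(\alpha,\sigma,\delta)$, and let $n\to\infty$ with $\log n=o(r)$. For any sequence of symmetric regularizers, the following hold for problem (1) with probability tending to one.*

*(a) For every $i$, every block sparse minimizer has at most $Cm/\log n$ nonzero entries.*

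*(b) If $\alpha>1/\sqrt2$, there is an $i$ for which no minimizer is block sparse.*

Theorems 1 and 2 apply to the same data, for example when $\alpha=0.9$ and $m=r^2$. TCASS then gives an ideal matrix, while any given symmetric regularizer makes false connections.

*Proof.* Let $y=x_i$ be in cluster 1. If the problem restricted to that cluster is feasible, then, as in Lemma 4, it has a unique residual $e$, and $\|e\|=\delta$. Set $e=0$ if it is infeasible or if $\|y\|\le\delta$. Then $e$ is an equivariant function of $X_1$.

Suppose $w$ is a block sparse minimizer of the full problem. Its residual is $e$. Put $u_j=\langle e,x_j\rangle$ and $M=\max_{j\ {\rm outside}}|u_j|$. We claim that
$$u_jw_j\ge M|w_j|\quad\text{for all }j. \tag{15}$$
If this fails for some $j$, move the entry $w_j$ to an outside coordinate $j'$ attaining $M$, and give it the sign of $u_{j'}$ (either sign if $M=0$). The resulting vector $w'$ satisfies $f(w')=f(w)$ and $\langle u,w'-w\rangle>0$. A small step from $w$ towards $w'$ gives a minimizer with residual norm below $\delta$, which is impossible.

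Summing (15) gives
$$M\|w\|_1\le\langle e,y-e\rangle. \tag{16}$$
In particular, $e\in\mathcal K$.

(a) The isotropic part of the proof of Lemma 2 needs only that $\varepsilon$ and $r/d$ are small. It gives $\|P_1e\|\ge c$, and then (7) gives $s_2(e)\ge c/\sqrt r$. Given $X_1$, the outside $u_j$ are independent $N(0,s_2(e)^2)$ variables. So w.h.p. $M\ge c\sqrt{L/r}$. By (15) and (G2),
$$\|w\|_0M^2\le\|X_1\|^2\le Cm/r.$$
A union bound over $i$ proves (a).

(b) We first derive a necessary condition for block sparsity. Write $y=y'+y''$ with $y'=P_1y$, and decompose
$$e=ay'+e''+v,$$
where $e''$ is a multiple of $y''$ and $v$ is orthogonal to $y'$ and $y''$. Since
$$\delta^2\le\langle e,y\rangle\le a\|y'\|^2+\delta(\sigma+C\varepsilon),$$
we have $a\ge c$. If $y''\ne0$, its direction is uniform in $\mathcal S_1^\perp$ and independent of the other points. So w.h.p. $|\langle e'',x_j\rangle|\le C\sqrt{L/d}$ for all $j\ne i$, simultaneously for all $i$.

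Because $\langle v,y-e\rangle=-\|v\|^2$, inequality (16) gives $M\|w\|_1\le\langle ay'+e'',X_{-i}w\rangle$. Hence $M\le\max_{j\ {\rm inside}}|\langle ay'+e'',x_j\rangle|$. It follows that every outside point $x$ satisfies
$$|\langle y',x\rangle|\le\max_{j\ {\rm inside}}|\langle y',x_j\rangle|+C\sqrt{L/d}+C|\langle v,x\rangle|. \tag{17}$$

We now find a pair $(y,x)$ that violates (17). Fix $\omega\in(\alpha^{-2},2)$ and put
$$\zeta^2=(1-\sigma^2)/r+\sigma^2/d,\qquad H=\zeta^2\sqrt{2r\log m}.$$
Then $y'\sim N(0,\zeta^2P_1)$, and $H$ has order $\sqrt{L/r}$.

Condition on $X_2$. W.h.p. its columns satisfy $\|P_1x_j\|\ge(\alpha-o(1))\zeta\sqrt r$, and their projections onto $\mathcal S_1$ have pairwise inner products $o(1)$. The $m$ variables $\langle y',x_j\rangle/(\zeta\|P_1x_j\|)$ are then standard normal with correlations $o(1)$.

Call $y$ *exposed* if one of these variables exceeds $\sqrt{2\omega\log m}$. In that case, let $x$ be the first corresponding column of $X_2$. By Bonferroni's inequality, the probability $\pi$ of exposure satisfies
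$$\pi\ge m^{1-\omega-o(1)}-m^{2-2\omega+o(1)}.$$
Here the probability that two variables both exceed the threshold is bounded by the Gaussian tail of their sum. Since $1<\omega<2$, we have $m\pi\to\infty$. Given $X_2$, the points of cluster 1 are exposed independently. So at least $m\pi/2$ of them are exposed with probability tending to one.

Next condition on $X_2$ and on one exposed point $y$. With conditional probability $1-o(1)$, uniformly in $y$,
$$\max_{j\ {\rm inside}}|\langle y',x_j\rangle|\le\zeta\|y'\|\sqrt{2\log m},\qquad |\langle v,x\rangle|\le L^{1/4}/\sqrt r. \tag{18}$$
The first bound follows from a union bound, since $m\,\mathbb P(|g|>\sqrt{2\log m})\to0$. For the second, the conditional law of $v$ is invariant under orthogonal maps that preserve $\mathcal S_1$ and fix $y$. Thus $P_1v$ and $P_1^\perp v$ have uniform directions in spaces of dimension at least $r-1$. Their norms are at most one, so $\mathbb E\langle v,x\rangle^2\le C/r$, and Markov's inequality applies.

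The expected number of exposed points that violate (18) is therefore $o(m\pi)$. With probability tending to one, some exposed point satisfies (18). For that point, the left side of (17) is at least $(\alpha\sqrt\omega-o(1))H$. By (G1), $\|y'\|=(1+o(1))\zeta\sqrt r$ for all points of cluster 1, so the right side is at most $(1+C\sqrt{r/d}+o(1))H$. Since $\alpha\sqrt\omega>1$, inequality (17) fails when $C_0$ is large. ∎

### 3.2 The original trace Lasso

The tolerance is also needed. Without it, any amount of noise prevents an ideal matrix once the clusters are large.

**Theorem 3.** *Suppose $\sigma>0$, $\delta>0$ and $m>d$. Almost surely, every block sparse minimizer of (1) with the trace Lasso has fewer than $d$ nonzero entries. In particular, $W$ is not ideal.*

*Proof.* Almost surely, any $d$ points are linearly independent. Suppose a block sparse minimizer $w$ has at least $d$ nonzero entries. Then $\sum_jw_j^2\hat x_j\hat x_j^T\succ0$. The trace Lasso is the trace of the square root of this matrix. It is therefore differentiable at $w$, with zero partial derivative wherever $w_j=0$.

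By the optimality conditions, its gradient equals $X_{-i}^T\nu$ for some $\nu$. So $\nu$ is orthogonal to all outside points. These span $\mathbb R^d$, so $\nu=0$. But a norm cannot have zero gradient at a nonzero point. ∎

## 4. Conclusions and Future Work

We have shown that a correlation adaptive convex regularizer achieves both exact sparsity between clusters and complete grouping within clusters, for noisy data from intersecting subspaces. We have also shown that no data independent symmetric regularizer can do this in problem (1). Together, these results establish the principle proposed in [10], for a modified norm, and identify what the original trace Lasso lacks.

Several problems remain. First, our guarantees are asymptotic and assume Gaussian data. We have not optimized the constants or tested the method experimentally. For anisotropic data, the proof also requires a residual level close to one. Second, the oversampling factor is $(\log n)^{O(\log k)}$, and it would be useful to make it polynomial in $k$. Third, Theorem 2 does not cover residual levels $\delta\le\sigma$, or regularizers such as LRR that couple the columns of $W$. Finally, large data sets will need solvers faster than general conic programming.
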